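\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bi}{\mathbf i}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vt}{\mathbin{\overline\otimes}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title[Separately quantum exchangeable arrays]{Separately quantum exchangeable arrays and multipartite quantum isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

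\begin{abstract}
We study infinite $d$-dimensional arrays of noncommutative random variables whose joint distribution is invariant under a separate quantum permutation of each index. We show that they are exactly the arrays obtained from a von Neumann algebra with $d$ distinguished subalgebras by iterated amalgamated free products. In the tracial case the model can be chosen to satisfy an analogue of Gromov's link condition, and we determine when two such models give the same array. For arrays sampled freely from a bounded twin-free kernel, the distribution determines the kernel exactly up to a $d$-party quantum isomorphism. For $d=3$, two such kernels are quantum isomorphic if and only if they have the same homomorphism densities for all hypergraphs whose associated $2$-complex embeds in $\R^3$. This is a three-dimensional counterpart of the Man\v{c}inska--Roberson theorem on planar graphs.
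\end{abstract}

\maketitle

\section{Introduction}

An array $(X_{\bi})_{\bi\in\N^d}$ of random variables is \textit{separately exchangeable} if its law does not change when each of the $d$ indices is relabelled by a permutation of its own. For $d=2$, Aldous \cite{ald} and Hoover \cite{hoo} showed that such an array has the form $X_{ij}=f(\alpha,\xi_i,\eta_j,\zeta_{ij})$ with independent uniform arguments. There is a similar representation in every dimension, and a second theorem which says when two representations give the same law, see \cite{kal}. The basic examples come from evaluating a kernel $W(y_1,\dotsc,y_d)$ at independent samples. Their laws encode the homomorphism densities of $W$, and determine $W$ up to measure preserving changes of variables, see also \cite{bcl}.

In free probability the role of the permutation group is taken by Wang's quantum group $S_n^+$ \cite{wang}. K\"ostler and Speicher \cite{ks} proved that an infinite sequence is $S^+$-invariant precisely when it is free and identically distributed over its tail algebra. Curran and Speicher \cite{cs} went on to study matrices which are invariant under conjugation by a free quantum group. In their closing paragraph they raise the question of separate invariance and set it aside, pointing out that it admits the products $x_iy_j$ of two free sequences which are classically independent of each other.

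Here we show that separately $S^+$-invariant arrays have a structure theory parallel to the classical one. We also show that the mixture of free and classical independence noticed in \cite{cs} links them to quantum isomorphism and to low-dimensional topology.

A \textit{cube} is a W$^*$-probability space $C$ together with von Neumann subalgebras $C_1,\dotsc,C_d$ which admit state preserving conditional expectations. Its \textit{faces} are the algebras $C_I=\bigcap_{k\in I}C_k$ for $I\subset[d]=\{1,\dotsc,d\}$, with $C_\emptyset=C$. Form the free product of countably many copies of $C$ amalgamated over $C_1$, and replace each $C_k$ by the algebra generated by its copies. This gives a new cube. Repeat the operation with its second subalgebra, and so on. After $d$ steps we reach the \textit{iterated free power} of $C$, which is generated by embeddings $\lambda_{\bi}$ of $C$ indexed by $\bi\in\N^d$.

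When the state is a trace, we call the cube \textit{nonpositively curved} if
\begin{equation}\label{npc}
E_{C_K}(C_IC_J)\subset[C_{I\cup K}\,C_{J\cup K}]\qquad(I,J,K\subset[d]),
\end{equation}
where the brackets denote closed linear span in $L^2(C)$. Our first result is the following (see Section \ref{sec:prelim} for the remaining definitions).

\begin{maintheorem}\label{thm:rep}
Let $x=(x^{(r)}_{\bi})$, with $\bi\in\N^d$ and $r$ in a set of labels, be an array of self-adjoint elements of a W$^*$-probability space $(M,\varphi)$. The following conditions are equivalent:
\begin{enumerate}
\item $x$ is separately $S^+$-invariant.
\item There are a cube $C$ and self-adjoint $c_r\in C$ such that $x$ has the same joint distribution as $(\lambda_{\bi}(c_r))$ in the iterated free power of $C$.
\end{enumerate}
If $\varphi$ is a trace, then $C$ can be taken tracial and nonpositively curved.
\end{maintheorem}

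For $d=2$, condition \eqref{npc} says that $C_1$ and $C_2$ form a commuting square. For $d\geq3$ it asks for more: it fails for the three pairwise independent algebras generated by $a$, $b$ and $ab$, where $a,b$ are independent random signs. For a group algebra with subalgebras given by subgroups, it says that the nerve of the cosets is a flag complex. This is Gromov's link condition for a cube of groups \cite{bh}.

The next theorem explains the role of \eqref{npc} and gives the free version of Hoover's equivalence theorem. A \textit{development} of a cube $C$ is a separately $S^+$-invariant family of embeddings $\lambda_{\bi}:C\to M$, generating $M$, with the following property: for each $I\subset[d]$, the subalgebra of $M$ fixed by the permutations in the directions $k\in I$ is generated by the copies of $C_I$. An inclusion of tracial cubes $C\subset C''$ is \textit{convex} if $C_k=C\cap C_k''$ for all $k$ and the $(d+1)$-cube $(C'';C_1'',\dotsc,C_d'',C)$ is nonpositively curved.

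\begin{maintheorem}\label{thm:npc}\hfill
\begin{enumerate}
\item A tracial cube has a development if and only if it is nonpositively curved. The development is then its iterated free power, which does not depend on the order of the $d$ steps.
\item Let $C,C'$ be nonpositively curved tracial cubes, and let $c_r\in C$, $c_r'\in C'$ be self-adjoint. The arrays $(\lambda_{\bi}(c_r))$ and $(\lambda'_{\bi}(c'_r))$ have the same joint distribution if and only if $C$ and $C'$ have convex embeddings into a common nonpositively curved cube under which $c_r=c_r'$ for all $r$.
\end{enumerate}
\end{maintheorem}

Taking every $C_k=\C$ gives the arrays with free and identically distributed entries. The other basic example comes from a \textit{kernel}, by which we mean a finite family $W=(W_r)$ of bounded real measurable functions on a product $X_1\times\dotsb\times X_d$ of standard probability spaces. Let $C=L^\infty(X_1\times\dotsb\times X_d)$, and let $C_k$ consist of the functions which do not depend on the $k$-th variable. We call the resulting array the \textit{free sample} of $W$. It evaluates $W$ at $d$ free sequences which are classically independent of one another, and includes the example from \cite{cs}.

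For free samples the equivalence problem has a concrete answer. A \textit{hypergraph} $F$ will be a finite set of labelled edges with $d$ partitions $\pi_1,\dotsc,\pi_d$, the blocks of $\pi_k$ being the vertices of type $k$. Its homomorphism density is
\[
t(F,W)=\int\prod_{a}W_{r(a)}\bigl(y_{\pi_1(a)},\dotsc,y_{\pi_d(a)}\bigr)\,dy,
\]
where $a$ runs over the edges and there is one variable in $X_k$ for each vertex of type $k$. We say that $F$ is a \textit{book} if its edges can be ordered so that all $d$ partitions are noncrossing.

A \textit{quantum isomorphism} from $W$ to $W'$ consists of $d$ quantum bijections $U_k$ from $X_k$ to $X_k'$ and a unit vector $\xi$ in a Hilbert space on which their coefficients act. Coefficients belonging to different $k$ must commute, and
\begin{equation}\label{qiso}
U_1\dotsb U_d(W_r\otimes\xi)=W_r'\otimes\xi\qquad\text{for all }r.
\end{equation}
For finite sets with uniform measure a quantum bijection is a magic unitary. Thus $d$ parties who share the state $\xi$ turn $W$ into $W'$, each applying a quantum permutation to one variable. As in the classical theory we assume that the kernels are \textit{reduced}, that is, twin-free. Every kernel is the pullback of a reduced one with the same densities and the same free sample.

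\begin{maintheorem}\label{thm:ker}
Let $d\geq2$, and let $W,W'$ be reduced kernels with the same labels. The following conditions are equivalent:
\begin{enumerate}
\item The free samples of $W$ and $W'$ have the same joint distribution.
\item $t(F,W)=t(F,W')$ for every book $F$.
\item $W$ and $W'$ are quantum isomorphic.
\end{enumerate}
\end{maintheorem}

For $d=2$ the books are the planar bipartite multigraphs. To see what replaces planarity, let $\Sigma(F)$ be the complex with one $(d-1)$-simplex for each edge of $F$, in which two simplices are glued along their $k$-th facets whenever the edges share their vertex of type $k$. For $d=2$ this is the graph $F$ itself.

\begin{maintheorem}\label{thm:3d}
Let $d=2$ or $d=3$. Two reduced kernels $W,W'$ are quantum isomorphic if and only if $t(F,W)=t(F,W')$ for every hypergraph $F$ such that $\Sigma(F)$ has a piecewise linear embedding in $\R^d$.
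\end{maintheorem}

The substance of Theorem \ref{thm:3d} is the case $d=3$, where embeddable hypergraphs need not be books. There are only exponentially many books with $m$ edges, while the orientable surfaces alone give superexponentially many embeddable complexes. The proof rests on Waldhausen's theorem on Heegaard splittings of $S^3$. We give two consequences in Section \ref{sec:end}. Quantum isomorphic tensors with three finite indices are equivalent under ordinary local unitaries. The multiplication tables of two finite groups of equal order are quantum isomorphic exactly when the groups receive equally many homomorphisms from the fundamental group of each compact connected polyhedron in $\R^3$.

Quantum isomorphism of graphs was introduced in \cite{amr}. For $d=2$ and finite sets, Theorem \ref{thm:3d} is a bipartite form of the theorem of Man\v{c}inska and Roberson \cite{mr}; see \cite{cy} for weighted structures and \cite{krsz} for a proof without quantum groups. Multipartite quantum homomorphisms are considered in \cite{kar}. The closest precedents we know for $d\geq3$ concern XOR games. The refutations of \cite{whkn} are in effect books whose partitions are pairings, and Watts and Helton \cite{wh} showed that for three players the existence of a perfect commuting operator strategy reduces to an abelian problem. Two devices in our proofs are borrowed. Reserving half of the indices as a reference frame goes back to \cite{ald}, and sliding projections over a Heegaard diagram is familiar from quantum invariants of $3$-manifolds \cite{kup}, \cite{rob}.

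Section \ref{sec:prelim} collects notation and known results. In Section \ref{sec:rep} we prove the equivalence in Theorem \ref{thm:rep}. In Section \ref{sec:npc} we study condition \eqref{npc}, and prove Theorem \ref{thm:npc} and the last assertion of Theorem \ref{thm:rep}. Theorems \ref{thm:ker} and \ref{thm:3d} are proved in Sections \ref{sec:ker} and \ref{sec:3d}, which do not depend on Section \ref{sec:npc}. Section \ref{sec:end} contains applications and questions.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Free powers}
A W$^*$-probability space is a von Neumann algebra with a faithful normal state, written $\tau$ when it is a trace. Preduals and Hilbert spaces are separable, and embeddings are unital, normal and state preserving. A subalgebra $P$ is \textit{expected} if there is a state preserving normal conditional expectation $E_P$ onto it. We also write $E_P$ for the corresponding projection on $L^2$. Expected subalgebras $P,Q$ form a \textit{commuting square} if $E_P(Q)\subset Q$, or equivalently $E_PE_Q=E_QE_P=E_{P\cap Q}$. We abbreviate $P\cap Q$ to $P_Q$.

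Let $N\subset C$ be expected. The \textit{free power} $\wt C$ of $C$ over $N$ is the reduced amalgamated free product over $N$ of copies $\lambda_i(C)$, $i\in\N$, see \cite{ueda}. A \textit{reduced word} is a product $\lambda_{i_1}(c_1)\dotsb\lambda_{i_n}(c_n)$ with $n\geq1$, $E_N(c_j)=0$ and $i_j\neq i_{j+1}$. For $P\subset C$ let $\wt P$ be the algebra generated by all $\lambda_i(P)$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] The group $S_\infty$ of finite permutations acts on $\wt C$ with fixed point algebra $N$. The fixed point algebra of the stabilizer of $1$ is $\lambda_1(C)$.
\item[(F2)] If $P$ is expected, so is $\wt P$. If also $P,N$ form a commuting square, then $\wt P$ is the free power of $P$ over $P_N$, and $E_{\wt P}\lambda_i=\lambda_iE_P$.
\end{enumerate}
The first assertion of (F2) follows from Takesaki's theorem \cite{tak}. The others follow from the orthogonality of reduced words with different index strings.

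\subsection{Quantum invariant arrays}
A \textit{magic unitary} is a finite square matrix $u=(u_{ij})$ of projections on a Hilbert space $\mc H$ whose rows and columns sum to $1$. These are the representations of $C(S_n^+)$. We extend $u$ by the identity to a matrix indexed by $\N$.

\begin{definition}
An array $x=(x_{\bi}^{(r)})$ of self-adjoint elements of $(M,\varphi)$ is \textit{invariant in direction $k$} if for every magic unitary $u$ the substitution
\begin{equation}\label{coact}
\alpha\bigl(x^{(r)}_{i_1\dots i_k\dots i_d}\bigr)=\sum_j x^{(r)}_{i_1\dots j\dots i_d}\otimes u_{ji_k}
\end{equation}
satisfies $(\varphi\otimes\id)(p(\alpha(x)))=\varphi(p(x))1$ for every noncommutative polynomial $p$. It is \textit{separately $S^+$-invariant} if this holds for every $k$. A family of embeddings $\lambda_{\bi}:C\to M$ is regarded as an array labelled by the self-adjoint elements of $C$.
\end{definition}

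We always assume that $x$ generates $M$. Then $\alpha$ extends to a normal homomorphism $M\to M\vt B(\mc H)$, because it preserves the joint distribution with respect to $\varphi\otimes\omega$ for any faithful normal state $\omega$. Each column of $u$ is a partition of unity, so \eqref{coact} remains true for all elements of the algebra generated by the entries with a given $k$-th index. Taking permutation matrices for $u$, we see that $\Gamma=S_\infty^d$ acts on $M$ when $x$ is separately invariant. Let $M^I$ be the algebra fixed by the factors $k\in I$ of $\Gamma$, and let $E^I$ be the expectation onto it. On $L^2(M)$ this is the projection onto the invariant vectors, so $E^IE^J=E^{I\cup J}$.

\begin{theorem}[\cite{ks}, \cite{cur}]\label{definetti}
A sequence of embeddings $\lambda_i:C\to M$ generating $M$ is $S^+$-invariant if and only if it is exchangeable and the algebras $\lambda_i(C)$ are free with amalgamation over the fixed point algebra $B$ of $S_\infty$. \qed
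\end{theorem}

In particular free powers are invariant. Conversely, if the sequence is invariant and $B\subset\lambda_1(C)$, then $M$ is the free power of $\lambda_1(C)$ over $B$.

\subsection{Kernels and quantum bijections}
Write $A_k=L^\infty(X_k)$. A \textit{$k$-slice} of a kernel $W$ is a function in $A_k$ obtained by integrating some $W_r$ against bounded real functions $g_l(y_l)$, $l\neq k$. We call $W$ \textit{reduced} if for each $k$ the $k$-slices generate $A_k$ as a von Neumann algebra. Any kernel lies in the tensor product of the algebras generated by its slices, and is reduced there.

\begin{definition}
A \textit{quantum bijection} from $X$ to $X'$ is a unitary
\[
U:L^2(X)\otimes\mc H\to L^2(X')\otimes\mc H
\]
such that $U(1\otimes\eta)=1\otimes\eta$ for all $\eta\in\mc H$, and $U(L^\infty(X)\otimes1)U^*$ commutes with $L^\infty(X')\otimes1$. Its \textit{coefficients} are the operators $u(f,f')$ given by $\langle u(f,f')\eta,\zeta\rangle=\langle U(f\otimes\eta),\overline{f'}\otimes\zeta\rangle$.
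\end{definition}

The map $\alpha(f)=U(f\otimes1)U^*$ is then a normal homomorphism into $L^\infty(X')\vt B(\mc H)$, and
\begin{equation}\label{coef}
(\tau\otimes\id)\alpha(f)=\tau(f)1,\qquad u(f,f')=(\tau\otimes\id)\bigl((f'\otimes1)\alpha(f)\bigr).
\end{equation}
In particular $u(f,f')$ is self-adjoint for real $f,f'$. If $X$ and $X'$ are finite with uniform measure, the entries of $U$ are the projections $\alpha(1_{\{y\}})(y')$, and they form a magic unitary.

In \eqref{qiso}, $U_k$ acts on the $k$-th variable and on $\mc H$. We write $D_k$ for the von Neumann algebra generated by its coefficients, so that the $D_k$ commute with one another.

\subsection{Heegaard splittings}
We work in the piecewise linear category, see \cite{hem}. A \textit{meridian system} of a handlebody $B$ of genus $g$ consists of $g$ disjoint curves in $\partial B$ bounding disjoint discs which cut $B$ into a ball. We need two classical theorems.
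\begin{enumerate}
\item[(T1)] Any two meridian systems of $B$ are related by isotopies and handle slides \cite{joh}.
\item[(T2)] If $S^3=B_1\cup B_2$ is a Heegaard splitting, then $B_1$ and $B_2$ have meridian systems $(a_i)$ and $(b_i)$ such that $a_i$ crosses $b_i$ exactly once and misses $b_j$ for $j\ne i$ \cite{wal}.
\end{enumerate}

\begin{lemma}\label{miss}
Let $L\subset\partial B$ be a finite graph in which every loop is contractible in the handlebody $B$. Then some meridian system of $B$ is disjoint from $L$.
\end{lemma}

\begin{proof}
Let $R$ be a regular neighbourhood of $L$ in $\partial B$. By Dehn's lemma, the curves of $\partial R$ bound disjoint discs in $B$. These cut $B$ into $\pi_1$-injective handlebodies, each bounded by one component of $\partial B\setminus\partial R$ capped with discs. If that component lies in $R$, its fundamental group maps both onto and trivially to that of the piece, so the piece is a ball. Cut the other pieces into balls along discs which avoid the caps. We now have disjoint discs which miss $L$ and cut $B$ into balls. Discard those corresponding to a spanning tree of the dual graph.
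\end{proof}

\section{Invariant arrays and iterated free powers}\label{sec:rep}

We first show that invariance survives the formation of amalgamated free products.

\begin{lemma}\label{persist}
Let $(Q_j)$ be countably many W$^*$-probability spaces, each generated by an array which is invariant in direction $k$. Suppose that a common set of labels generates a common expected subalgebra $N$ in all of them. Then the union of the arrays is invariant in direction $k$ in the free product of the $Q_j$ over $N$.
\end{lemma}

\begin{proof}
Fix $u$, and let $\alpha_j:Q_j\to Q_j\vt B(\mc H)$ be given by \eqref{coact}. With $\Omega$ the cyclic vector, $V(a\Omega\otimes\eta)=\alpha_j(a)(\Omega\otimes\eta)$ defines an isometry of $L^2(Q_j)\otimes\mc H$ which maps $L^2(N)\otimes\mc H$ into itself. It maps this subspace onto itself. Indeed, if $y_{i_1\dots i_m}$ is a monomial in the generators of $N$ with $k$-th indices $i_1,\dotsc,i_m$, then the orthogonality of $u$ gives
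\[
\sum_{l_1,\dotsc,l_m}V\bigl(y_{l_1\dots l_m}\Omega\otimes u_{i_ml_m}\dotsb u_{i_1l_1}\eta\bigr)=y_{i_1\dots i_m}\Omega\otimes\eta.
\]
So $V$ commutes with $E_N\otimes1$, which means that $(E_N\otimes\id)\alpha_j=\alpha_jE_N$.

The $\alpha_j$ agree on $N$, and hence define a homomorphism $\alpha$ on the algebraic amalgamated free product. The algebras $Q_j\vt B(\mc H)$ are free over $N\vt B(\mc H)$, and $\alpha_j$ sends centred elements to centred elements. Thus $(E_N\otimes\id)\alpha(w)=0$ for every reduced word $w$. It follows that $(\varphi\otimes\id)\alpha=\varphi(\cdot)1$.
\end{proof}

Next we show that a development is determined by its cube. Let $(M,\lambda_{\bi})$ be a development of $C$. For $\epsilon\in\{0,1,\infty\}^d$, let $M_\epsilon$ be generated by the $\lambda_{\bi}(C_I)$, where $I=\{k:\epsilon_k=0\}$ and $i_k=1$ whenever $\epsilon_k=1$. Let $\Gamma_\epsilon\subset\Gamma$ be the product whose $k$-th factor is $S_\infty$, the stabilizer of $1$, or the trivial group, according as $\epsilon_k$ is $0$, $1$ or $\infty$.

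\begin{proposition}\label{dev}
$M_\epsilon$ is the fixed point algebra of $\Gamma_\epsilon$. If $\epsilon_k=1$, and $\epsilon^0,\epsilon^\infty$ are obtained by changing this entry to $0,\infty$, then $M_{\epsilon^\infty}$ is the free power of $M_\epsilon$ over $M_{\epsilon^0}$. In particular $M$ is the iterated free power of $C$, with the steps taken in any order.
\end{proposition}

\begin{proof}
We use induction on the number of entries equal to $1$. When there are none, the first claim is the definition of a development. Let $\epsilon_k=1$. The translates of $M_\epsilon$ in direction $k$ form an $S^+$-invariant sequence which generates $M_{\epsilon^\infty}$. By induction its fixed point algebra is $M_{\epsilon^0}$. This lies in $M_\epsilon$, because $\lambda_{\bi}|_{C_k}$ does not depend on $i_k$. Theorem \ref{definetti} now gives the second claim, and (F1) gives the first. For the last one, start from $\epsilon=(1,\dotsc,1)$ and change the entries to $\infty$ one at a time.
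\end{proof}

It follows that
\begin{equation}\label{average}
E^J(M_\epsilon)=M_{\epsilon'},
\end{equation}
where $\epsilon'$ is obtained from $\epsilon$ by setting the entries in $J$ to zero.

\begin{proposition}\label{canonical}
Every separately $S^+$-invariant array has the same distribution as an array $(\lambda_{\bi}(c_r))$ in a development of some cube. The cube is tracial if the array is.
\end{proposition}

\begin{proof}
Relabel each index by a bijection $\N\to\Z$. The subarray with positive indices has the original distribution. In this proof $\Gamma$ permutes only the positive indices. Let $C$ be generated by the entries all of whose indices are at most $1$, and $C_k$ by those among them whose $k$-th index is at most $0$. Let $\lambda_{\bi}$ be the restriction to $C$ of the automorphism which exchanges $1$ and $i_k$ in each direction $k$, and put $c_r=x^{(r)}_{1\dots1}$. Using magic unitaries which are the identity on the nonpositive indices, we see that $(\lambda_{\bi})$ is separately invariant.

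Let $p$ be a polynomial in the entries. Let $p_n^{\pm}$ be obtained by replacing each positive $k$-th index $i$ in $p$ by $\pm(n+i)$. For a polynomial $q$ and large $n$, exchangeability shows that $\varphi(qp_n^\pm)$ depends neither on $n$ nor on the sign. The two sequences are bounded, so they converge weakly to a common limit. This limit is fixed in direction $k$, since each $p_n^-$ is. As $E^{\{k\}}(p_n^+)=E^{\{k\}}(p)$, we conclude that
\[
E^{\{k\}}(p)=\lim_n p_n^-.
\]
Hence $E^{\{k\}}$ restricts to an expectation of $C$ onto $C_k$. Applying the formula for each $k\in I$, we find that $M^I$ is generated by the entries with $i_k\leq0$ for all $k\in I$, and that $C_I=C\cap M^I$. So $M^I$ is generated by the $\lambda_{\bi}(C_I)$.
\end{proof}

\begin{proof}[Proof of the equivalence in Theorem \ref{thm:rep}]
The implication (1)$\Rightarrow$(2) follows from Propositions \ref{canonical} and \ref{dev}. Conversely, the $k$-th step in the construction of the iterated free power produces a family which is invariant in direction $k$, by Theorem \ref{definetti}. By Lemma \ref{persist} the later steps preserve this.
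\end{proof}

\section{Nonpositively curved cubes}\label{sec:npc}

In this section all states are traces. Let $P,Q,R$ be subalgebras which pairwise form commuting squares. We call the triple \textit{thin} if $E_R(PQ)\subset[P_RQ_R]$.

\begin{lemma}\label{sym}
Thinness does not depend on the order of $P,Q,R$. It holds if one of them contains another.
\end{lemma}

\begin{proof}
Taking adjoints exchanges $P$ and $Q$. Suppose that the triple is thin, and let $a\in L^2(P)$ be orthogonal to $P_RP_Q$. For $b\in Q$, $p\in P_R$ and $q\in Q_R$ we have
\[
\langle ab^*,pq\rangle=\langle a,pE_P(qb)\rangle=0.
\]
Since $E_R(ab^*)\in[P_RQ_R]$, it follows that $E_R(ab^*)=0$. So $a\perp RQ$. This proves that $E_P(RQ)\subset[P_RP_Q]$. Finally, if $P\subset R$ then $E_R(PQ)=PQ_R$.
\end{proof}

Taking $I=J$ in \eqref{npc}, we see that a cube is nonpositively curved exactly when its faces pairwise form commuting squares and every triple of faces is thin. Given the commuting squares, it is enough to check \eqref{npc} for $|K|=1$. The main point is the following relation between thinness and free powers.

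\begin{proposition}\label{key}
Let $P,Q,R,N\subset C$ pairwise form commuting squares, and take the free power of $C$ over $N$.
\begin{enumerate}
\item If every three of these algebras form a thin triple, then $E_{\wt R}(\wt P\wt Q)\subset[\wt{P_R}\wt{Q_R}]$.
\item The triple $(P,R,N)$ is thin if and only if $E_{\wt R}(\wt P)\subset\wt{P_R}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mc K_i$ be the closed span of $N$ and the reduced words whose first index is not $i$. For $w,\zeta\in\mc K_i$ and $c\in C$ we have
\begin{equation}\label{first}
\langle\lambda_i(c)w,\zeta\rangle=\langle E_N(c)w,\zeta\rangle.
\end{equation}
Also $L^2(\wt R)\subset[\lambda_i(R)\mc K_i]$ by (F2). Hence, for $a\in L^2(C)$ and $w\in\mc K_i\cap\wt C$,
\begin{equation}\label{peel}
a\perp RN\quad\Longrightarrow\quad\lambda_i(a)w\perp\wt R.
\end{equation}

(1) Let $Y=C\cap[PQ]$. This is a $P$-$Q$-bimodule containing $1$, and $E_N(Y)\subset Y$ because $(P,Q,N)$ is thin. Call a reduced word \textit{good} if its letters lie, in order, in $P,\dotsc,P,Y,Q,\dotsc,Q$, where either outer string may be empty. Let $\mc W$ be the span of $Y\cap N$ and the good words.

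The space $\mc W$ is stable under left multiplication by $\lambda_i(P)$. Indeed, when $p\in P$ is merged with a first letter $c_1$, the term $E_N(pc_1)$ is passed on to the next letter $c_2$, if there is one. If $c_1$ belongs to the initial string, this term is in $P_N$, and multiplying by it does not change the class of $c_2$. If $c_1$ is the letter in $Y$, then $E_N(pc_1)c_2\in YQ\subset Y$. In the same way $\mc W$ is stable under right multiplication by $\lambda_i(Q)$. So $\wt P\wt Q\subset[\mc W]$.

Put $Z=[\wt{P_R}\wt{Q_R}]$. For $y\in Y$ we have $E_{\wt R}\lambda_i(y)=\lambda_i(E_Ry)\in Z$, since $(P,Q,R)$ is thin. For good words $w$ of length at least two, we show by induction that $E_{\wt R}(w)\in Z$. One of the outer strings is nonempty, and by symmetry we may suppose that $w=\lambda_i(a)w'$ with $a\in P$ and $w'$ good. Since $(P,R,N)$ is thin, Lemma \ref{sym} gives $a=a_0+a_1$ with $a_0\in[P_RP_N]$ and $a_1\perp RN$. By \eqref{peel},
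\[
E_{\wt R}(w)=E_{\wt R}(\lambda_i(a_0)w')\in\bigl[\lambda_i(P_R)\,E_{\wt R}(P_Nw')\bigr].
\]
The elements of $P_Nw'$ are shorter good words, so the right hand side lies in $Z$.

(2) One implication is (1) with $Q=P$. For the other, let $a\in L^2(P)$ be orthogonal to $P_RP_N$. Since $E_N=E_{P_N}$ on $L^2(P)$, we have $a\perp P_RN$. Choose $a_n\in P$ with $a_n\to a$ in $L^2$. By \eqref{peel} with $P_R$ in place of $R$, the vector $\lambda_1(a)\lambda_2(a_n^*)\in L^2(\wt P)$ is orthogonal to $\wt{P_R}$. By hypothesis it is then orthogonal to $\wt R$. For $b\in R$, \eqref{first} gives
\[
0=\langle\lambda_1(a)\lambda_2(a_n^*),\lambda_1(b)\lambda_2(b^*)\rangle=\langle E_N(b^*a),b^*a_n\rangle\longrightarrow\|E_N(b^*a)\|_2^2.
\]
So $a\perp RN$, and the triple is thin.
\end{proof}

\begin{corollary}\label{stable}
The free power of a nonpositively curved cube over one of its faces is nonpositively curved, and its faces are the algebras $\wt{C_I}$.
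\end{corollary}

\begin{proof}
By part (2), $\wt{C_I}$ and $\wt{C_J}$ form a commuting square with intersection $\wt{C_{I\cup J}}$. Part (1) then gives \eqref{npc}.
\end{proof}

\begin{lemma}\label{fubini}
If $A,B\subset C$ form a commuting square, then the iterated free power of $(C;A,B)$ does not depend on the order of the two steps.
\end{lemma}

\begin{proof}
Let $Q$ be the free power of $C$ over $A$, with embeddings $\lambda_i$, and let $N\subset Q$ be generated by the $\lambda_i(B)$. Tildes will refer to the free power of $Q$ over $N$. The algebras $P=\lambda_1(C)$, $R=\lambda_2(C)$ and $N$ pairwise form commuting squares, with $P_R=A$ and $P_N=\lambda_1(B)$. The space $[RN]$ is spanned by elements $\lambda_2(c)w$, where $w\in A_B$ or $w$ is a reduced word of $N$ whose first index is not $2$. For these,
\[
E_P(\lambda_2(c)w)=E_A(c)E_P(w)\in P_RP_N.
\]
So the triple is thin, and $E_{\wt R}(\wt P)\subset\wt A$.

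By Lemma \ref{persist} and Theorem \ref{definetti}, the algebras $\wt{\lambda_i(C)}$ are free with respect to the expectation $E$ onto the algebra fixed by permutations of $i$. That algebra contains $\wt A$. If $y\in\wt P$ and $y'\in\wt R$ is its copy, then
\[
\|E(y)\|_2^2=\langle y,y'\rangle=\|E_{\wt A}(y)\|_2^2.
\]
Hence $E=E_{\wt A}$ on each $\wt{\lambda_i(C)}$, and $\wt Q$ is the free power of $\wt P$ over $\wt A$. By (F2), $\wt P$ is the free power of $C$ over $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:npc}(1)]
Let $C$ be nonpositively curved, and let $M$ be its iterated free power. By Corollary \ref{stable} and Lemma \ref{fubini} any two consecutive steps can be exchanged, so the order is immaterial. Taking step $k$ last, we see from (F1) that $M^{\{k\}}$ is the $k$-th face of $M$. Therefore $M^I$ is the face indexed by $I$, which by Corollary \ref{stable} is generated by the copies of $C_I$. Thus $M$ is a development.

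Conversely, let $M$ be a development of $C$, and identify $C$ with $M_{(1,\dotsc,1)}$. By \eqref{average}, $E_{C_J}$ is the restriction of $E^J$, so these expectations commute. Let $k\notin I\cup J$. By Proposition \ref{dev}, the free power $\wt C$ over $C_k$ and its subalgebras $\wt{C_I}$, $\wt{C_J}$, $\wt{C_{I\cup J}}$ are all of the form $M_\epsilon$. So \eqref{average} gives $E_{\wt{C_J}}(\wt{C_I})=\wt{C_{I\cup J}}$, and $(C_I,C_J,C_k)$ is thin by Proposition \ref{key}(2). For $k\in I\cup J$ it is thin by Lemma \ref{sym}.
\end{proof}

Together with Proposition \ref{canonical}, this also completes the proof of Theorem \ref{thm:rep}.

\begin{lemma}\label{convex}
Let $C$ and $C''$ be nonpositively curved cubes, with $C\subset C''$ as tracial algebras. The inclusion is convex if and only if the restrictions $\lambda''_{\bi}|_C$ form a development of $C$.
\end{lemma}

\begin{proof}
Suppose that the inclusion is convex, and take free powers of the $(d+1)$-cube in the directions $1,\dotsc,d$. By Corollary \ref{stable}, before step $k$ the faces numbered $k$ and $d+1$ form a commuting square whose intersection is generated by the copies of $C_k$. By (F2), the last face therefore runs through the construction of the iterated free power of $C$.

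Conversely, suppose that the restrictions form a development $M\subset M''$. The averages $E^J$ of $M''$ restrict to those of $M$, so $E_{C''_J}|_C=E_{C_J}$. Hence $C_J=C\cap C''_J$, and the faces $C_I,C''_J$ of the $(d+1)$-cube pairwise form commuting squares.

We claim that $(P,Q,C_k'')$ is thin for all faces $P,Q$ and all $k\leq d$. This is clear if both are faces of $C$ or both are faces of $C''$. Let $P=C_I$ and $Q=C_J''$. By Lemma \ref{sym} we may assume that $k\notin I\cup J$. In the free power of $C''$ over $C''_k$, the expectation onto $\wt Q$ is $E^J$. Applying \eqref{average} in $M$, we see that it maps $\wt P$ onto $\wt{C_{I\cup J}}$. Proposition \ref{key}(2) proves the claim.

Composing expectations, we find that $(P,Q,C''_K)$ is thin for every $K\subset[d]$. By Lemma \ref{sym} the only triples left consist of three faces of $C$, and these are thin by assumption.
\end{proof}

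\begin{proof}[Proof of Theorem \ref{thm:npc}(2)]
The condition is sufficient by Lemma \ref{convex}. Suppose that the arrays have the same distribution, and identify the subalgebras $M_0$ which they generate in the developments $M$ and $M'$. By Lemma \ref{persist}, the joint family $(\lambda_{\bi},\lambda'_{\bi})$ is separately invariant in $M*_{M_0}M'$. Theorem \ref{thm:rep} represents it by a nonpositively curved cube $C''$. This gives embeddings of $C$ and $C'$ in $C''$ which identify $c_r$ with $c_r'$, and along which $\lambda''_{\bi}$ restricts to the two developments. They are convex by Lemma \ref{convex}.
\end{proof}

\section{The kernel case}\label{sec:ker}

Let $\mc A_k$ be the free power of $A_k$ over $\C$, and let $\mc A=\mc A_1\vt\dotsb\vt\mc A_d$. This is the iterated free power of the cube attached to a kernel, and the free sample of $W$ is
\[
x^{(r)}_{\bi}=(\lambda_{i_1}\otimes\dotsb\otimes\lambda_{i_d})(W_r)\in\mc A.
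\]
The action of $\Gamma$ on $\mc A$ is ergodic. Primes will denote the corresponding objects for $W'$. Theorem \ref{thm:ker} follows from the next three propositions.

\begin{proposition}\label{moments}
Two kernels have equally distributed free samples if and only if they have the same densities for all books.
\end{proposition}

\begin{proof}
Given $\bi^1,\dotsc,\bi^m\in\N^d$, let $\kappa_k$ be the partition of $[m]$ according to equality of the $k$-th indices. Then
\[
\tau\bigl(x^{(r_1)}_{\bi^1}\dotsb x^{(r_m)}_{\bi^m}\bigr)=\sum_{\substack{\pi_k,\sigma_k\in NC(m)\\ \pi_k\leq\sigma_k\leq\kappa_k}}\ \prod_{k=1}^d\mu(\pi_k,\sigma_k)\ t(F_{\pi_1,\dotsc,\pi_d},W),
\]
where $\mu$ is the M\"obius function of the lattice $NC(m)$ of noncrossing partitions, and the edges are labelled $r_1,\dotsc,r_m$. For elementary tensors this is a product of $d$ free moment-cumulant formulas \cite{ns}. Both sides are multilinear in the $m$ kernels, and are $L^2$-continuous in each one when the others are bounded, so the formula holds in general. When every $\kappa_k$ is noncrossing, the right hand side reduces to $t(F_{\kappa_1,\dotsc,\kappa_d},W)$.
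\end{proof}

\begin{proposition}
Quantum isomorphic kernels have equally distributed free samples.
\end{proposition}

\begin{proof}
Let $\alpha_k:A_k\to A_k'\vt D_k$ be the homomorphism attached to $U_k$, and apply it in each free copy of $A_k$. By \eqref{coef} it sends centred elements to elements centred over $D_k$, and the algebras $\lambda_i(A_k')\vt D_k$ are free over $D_k$. So we obtain normal homomorphisms $\mc A_k\to\mc A_k'\vt D_k$ which still satisfy the first identity in \eqref{coef}. Their ranges in $\mc A'\vt B(\mc H)$ commute. Hence they combine to a normal homomorphism $\alpha:\mc A\to\mc A'\vt B(\mc H)$ with $(\tau\otimes\id)\alpha=\tau(\cdot)1$.

By \eqref{qiso}, $\alpha(x^{(r)}_{\bi})(1\otimes\xi)=x'^{(r)}_{\bi}\otimes\xi$ in $L^2(\mc A')\otimes\mc H$. Since $\alpha(x^{(r)}_{\bi})$ commutes with right multiplication by $\mc A'$, it agrees with $x'^{(r)}_{\bi}\otimes1$ on all of $L^2(\mc A')\otimes\xi$. Thus $\alpha(p(x))(1\otimes\xi)=p(x')\otimes\xi$ for every polynomial $p$. Take the inner product with $1\otimes\xi$.
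\end{proof}

\begin{proposition}\label{construct}
If reduced kernels $W,W'$ have equally distributed free samples, then there is a quantum isomorphism from $W$ to $W'$ in which $\xi$ is separating for each $D_k$.
\end{proposition}

\begin{proof}
Identify the subalgebras $M\subset\mc A$ and $M\subset\mc A'$ generated by the two samples. The group $\Gamma$ acts on $N=\mc A*_M\mc A'$. We identify $A_k$ and $A_k'$ with their first copies, so that $W_r=W_r'$ in $N$. Let $\xi\in L^2(N)$ be the unit, let $e_k$ be the projection onto the vectors fixed in direction $k$, and let $\mc H_0$ be the range of $e=e_1\dotsb e_d$. By ergodicity,
\begin{equation}\label{erg}
e(a\eta)=\tau(a)\eta,\qquad e(\eta a')=\tau(a')\eta\qquad(\eta\in\mc H_0,\ a\in\mc A,\ a'\in\mc A').
\end{equation}

For $f\in A_k$ and $f'\in A_k'$, define an operator on $L^2(N)$ by
\[
u_k(f,f')\eta=e_k\bigl(f(e_k\eta)f'\bigr).
\]
Its adjoint is $u_k(\bar f,\bar f')$. For $l\neq k$ it commutes with $e_l$, with left multiplication by $A_l$ and with right multiplication by $A_l'$. So it preserves $\mc H_0$ and commutes with all $u_l(g,g')$. Let $\mc H_k\subset\mc H_0$ be the smallest closed subspace which contains $\xi$ and is invariant under the operators $u_l(g,g')$ with $l\neq k$. We claim that
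\begin{equation}\label{twosided}
[A_k\mc H_k]=[\mc H_kA_k'].
\end{equation}

Let $f$ be the $k$-slice of $W_r$ against $g=\prod_{l\neq k}g_l$, and put $\hat e=\prod_{l\neq k}e_l$. Then
\[
f\xi=\hat e(gW_r\xi)=\hat e(g\xi W_r').
\]
Approximate $W'_r$ in $L^2$ by sums of elementary tensors $g'f'$, with $f'\in A_k'$ and $g'=\prod_{l\neq k}g_l'$. Since
\[
\hat e(g\xi g'f')=\Bigl(\prod_{l\neq k}u_l(g_l,g_l')\xi\Bigr)f',
\]
we get $f\xi\in[\mc H_kA_k']$. The set of $\eta\in\mc H_k$ with $f\eta\in[\mc H_kA'_k]$ is a closed subspace, and it is invariant under the $u_l(g,g')$ for $l\neq k$. It is therefore all of $\mc H_k$. Thus $[\mc H_kA_k']$ is stable under left multiplication by the slices, and these generate $A_k$. This proves one inclusion in \eqref{twosided}. The other follows in the same way from the slices of $W'$.

By \eqref{twosided} and \eqref{erg}, $u_k(f,f')\mc H_k\subset e[\mc H_kA_k']=\mc H_k$. So $\mc H_k$ is the cyclic subspace of $\xi$ for all of the operators $u_l(g,g')$, and does not depend on $k$. Call it $\mc H$.

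By \eqref{erg}, the maps $f\otimes\eta\mapsto f\eta$ and $f'\otimes\eta\mapsto\eta f'$ are isometries from $L^2(X_k)\otimes\mc H$ and $L^2(X'_k)\otimes\mc H$ into $L^2(N)$. They have the same range by \eqref{twosided}. Let $U_k$ be the first followed by the inverse of the second. It fixes $1\otimes\eta$, and it is a quantum bijection because left and right multiplications commute. Its coefficients are the restrictions of the $u_k(f,f')$ to $\mc H$, so the algebras $D_k$ commute. The vector $\xi$ is cyclic for the algebra generated by the $D_l$ with $l\neq k$, and hence is separating for $D_k$.

Finally, the coefficient of $U_1\dotsb U_d$ at functions $f,f'$ of all $d$ variables is $\eta\mapsto e(f\eta f')$. Since
\[
e(W_r\xi f')=e(\xi W'_rf')=\tau(W_r'f')\xi,
\]
equation \eqref{qiso} holds.
\end{proof}

\section{The three-dimensional case}\label{sec:3d}

\subsection{Books and embeddings}
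The following lemma is a dual form of the existence of noncrossing Euler tours, compare \cite{kot}.

\begin{lemma}\label{curve}
For a connected bipartite multigraph embedded in $S^2$ with at least one edge, there is a simple closed curve which separates the two vertex classes and crosses each edge exactly once. When the edges are ordered along it, both vertex partitions are noncrossing.
\end{lemma}

\begin{proof}
Call the classes black and white. Inside each face, join one black corner to all the other black corners by disjoint arcs. Consecutive neighbours of a white vertex lie on a common face, so these arcs connect all black vertices. Choose a spanning tree among them, and take the boundary of a thin neighbourhood of this tree. On each side of this curve the vertices, with their half-edges, form disjoint connected sets in a disc. This gives the last claim.
\end{proof}

Conversely, two noncrossing partitions can be drawn on the two sides of a circle. Disjoint unions of books are books, so for $d=2$ the books are exactly the planar hypergraphs. Theorem \ref{thm:3d} for $d=2$ now follows from Theorem \ref{thm:ker}.

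From now on $d=3$. The vertices of $F$ of type $k$ are the \textit{sides} of type $k$ of the triangles in $\Sigma(F)$. The opposite \textit{corners} are also said to have type $k$. The links of the corners of type $k$ are the connected components of the bipartite graph $L_k$ obtained from $F$ by forgetting $\pi_k$.

\begin{lemma}\label{books}
If $F$ is a book, then $\Sigma(F)$ embeds in $\R^3$.
\end{lemma}

\begin{proof}
Place the edges of $F$ in order on a circle in $S^3$ which bounds three otherwise disjoint discs. In the $k$-th disc, join the points of each block of $\pi_k$ to a centre, without crossings. The discs cut $S^3$ into three balls, whose boundaries contain $L_1$, $L_2$ and $L_3$. The components of such a graph are separated by disjoint circles, which bound disjoint discs in the ball. So they can be coned off disjointly inside the ball. The union of all the cones is $\Sigma(F)$.
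\end{proof}

This lemma and Theorem \ref{thm:ker} give one implication of Theorem \ref{thm:3d}. We turn to the other.

\subsection{Covariant tensors}
Until further notice, $W$ and $W'$ are reduced kernels of \textit{finite rank}, meaning that their members are finite sums of elementary tensors. We fix a quantum isomorphism as in Proposition \ref{construct}. All tensors are real. Let $H_k$ be the real span of the $k$-slices, a finite-dimensional Euclidean space, so that $W_r\in H_1\otimes H_2\otimes H_3$.

Moving the other two unitaries to the right hand side of \eqref{qiso} and taking slices gives $U_k(H_k\otimes\xi)\subset H_k'\otimes\mc H$. Likewise $U_k^*(H_k'\otimes\xi)\subset H_k\otimes\mc H$. As $\xi$ is separating, $U_k$ restricts to a unitary from $H_k\otimes\mc H$ to $H_k'\otimes\mc H$. In orthonormal bases its entries $u_{ab}$ are self-adjoint. Let $U_k^{\otimes n}$ be the unitary with entries $u_{a_1b_1}\dotsb u_{a_nb_n}$.

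A linear map $\phi:H_k^{\otimes n}\to H_k^{\otimes m}$ is an \textit{intertwiner}, with \textit{partner} $\phi'$, if $U_k^{\otimes m}\phi=\phi'U_k^{\otimes n}$. Intertwiners are closed under composition, tensor products and transposition. Those with $n=0$ will be called \textit{invariant tensors}. The \textit{spider} with $n$ legs is the tensor which represents the form $\int f_1\dotsb f_n$ on $H_k$. By \eqref{coef} and the multiplicativity of $\alpha_k$, it is invariant, and its partner is the spider of $X_k'$. For $n=2$ this shows that contraction of adjacent legs is an intertwiner.

A tensor $t\in H_1^{\otimes n_1}\otimes H_2^{\otimes n_2}\otimes H_3^{\otimes n_3}$ is \textit{covariant}, with partner $t'$, if
\[
U_1^{\otimes n_1}U_2^{\otimes n_2}U_3^{\otimes n_3}(t\otimes\xi)=t'\otimes\xi.
\]
Each $W_r$ is covariant. Since the $D_k$ commute, covariance is preserved by applying an intertwiner to the legs of one type, and by \textit{concatenation}, which appends the legs of a second tensor type by type.

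Covariance is also preserved by the \textit{reversal} $t\mapsto t^\dagger$ of the order of the legs of each type. To see this, write $U$ for the unitary above. Reversal takes adjoints of the entries of $U$, so
\[
\langle U(t^\dagger\otimes\xi),t'^\dagger\otimes\xi\rangle=\overline{\langle U(t\otimes\xi),t'\otimes\xi\rangle}=\|t\|\,\|t'\|.
\]
As $\|t\|=\|t'\|$, equality in the Cauchy--Schwarz inequality gives the claim.

A covariant tensor with legs of only one type is invariant, because $\xi$ is separating. For example, contract $\sum_rW_r\otimes W_r$ over the two types other than $k$. The result, regarded as an operator $\rho_k$ on $H_k$, is an invertible intertwiner.

\begin{definition}
For $l=1,2$, let $V_l(n)\subset H_3^{\otimes n}$ be spanned by the tensors $(\omega\otimes\id)t$, where $t\in H_l^{\otimes m}\otimes H_3^{\otimes n}$ is covariant, $m\geq0$, and $\omega$ is a linear functional on $H_l^{\otimes m}$. Define $V_l'(n)$ in the same way from the partners $t'$. Let $p_l(n)$ be the orthogonal projection onto $V_l(n)$.
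\end{definition}

A \textit{star of type $3-l$} is obtained by concatenating kernels $W_{r_1},\dotsc,W_{r_n}$, joining their legs of type $3-l$ by a spider, and applying a functional to their legs of type $l$. It belongs to $V_l(n)$. So do the invariant tensors of type $3$. We identify $H_3^{\otimes2}$ with the operators on $H_3$.

\begin{lemma}\label{V}\hfill
\begin{enumerate}
\item The spaces $V_l(n)$ are closed under tensor products, reversal, contraction of adjacent legs and cyclic rotation.
\item $p_2(n)$ is a linear combination of operators $\phi_1\otimes\dotsb\otimes\phi_n$ with $\phi_i\in V_1(2)$.
\item If $(v_a)$ and $(w_b)$ are orthonormal bases of $V_1(m)$ and $V_2(n)$, then
\[
\chi_{m,n}=\sum_{a,b}v_a\otimes w_b\otimes v_a^\dagger\otimes w_b^\dagger
\]
is invariant, and its partner is the tensor formed in the same way from $V_1'$ and $V_2'$.
\end{enumerate}
Statements {\rm(1)} and {\rm(2)} also hold for $W'$.
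\end{lemma}

\begin{proof}
(1) Only rotation needs proof. Let $v=(\omega\otimes\id)t$. Concatenate $W_r,t,W_r$, contract the two legs of type $3-l$, and sum over $r$. Apply $\rho_3^{-1}$ to the first leg of type $3$. The result is covariant. On its legs of type $l$, use the functional which pairs the first with the last and applies $\omega$ to the rest. This shows that $\sum_ce_c\otimes v\otimes e_c\in V_l(n+2)$, where $(e_c)$ is an orthonormal basis of $H_3$. Contracting the first two legs gives the rotation of $v$.

(2) By (1), $V_2(n)$ is preserved when an element of $V_2(2)$, or its transpose, acts on any one leg. So $p_2(n)$ commutes with these operators. It therefore lies in $\mc E^{\otimes n}$, where $\mc E$ is the commutant of $V_2(2)$. We show that $\mc E\subset V_1(2)$.

Let $T_s:H_1\to H_3$ be the operators obtained by pairing the second leg of the $W_r$ with an orthonormal basis of $H_2$. Then $\rho_1=\sum T_s^*T_s$ and $\rho_3=\sum T_sT_s^*$. Each $T_sT_{s'}^*$ is a star of type $1$, and so lies in $V_2(2)$. For $\phi\in\mc E$, put $\psi=(\sum_sT_s^*\phi T_s)\rho_1^{-1}$. Then $T_s\psi=\phi T_s$ for every $s$, whence
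\[
\phi\rho_3=\sum_sT_s\psi T_s^*.
\]
The right hand side is a sum of stars of type $2$, and $\rho_3^{-1}$ is an intertwiner. Hence $\phi\in V_1(2)$. The arguments for (1) and (2) apply equally to the partners.

(3) For covariant $t\in H_l^{\otimes q}\otimes H_3^{\otimes n}$ we have
\[
U_3^{\otimes n}(t\otimes\xi)=(U_l^{\otimes q})^*(t'\otimes\xi).
\]
Applying a functional to the legs of type $l$ gives $U_3^{\otimes n}(V_l(n)\otimes\xi)\subset V_l'(n)\otimes D_l\xi$. There is a corresponding inclusion for the adjoint. Since $\xi$ is separating, $U_3^{\otimes n}$ restricts to a unitary from $V_l(n)\otimes\mc H$ to $V'_l(n)\otimes\mc H$. Every entry $y$ of this restriction satisfies $y\xi\in D_l\xi$.

Let $(y_{ca})$ and $(z_{eb})$ be the matrices of the restrictions to $V_1(m)$ and $V_2(n)$. In the reversed bases the matrices are $(y_{ca}^*)$ and $(z_{eb}^*)$. If $y,z\in D_3$ satisfy $y\xi=d_1\xi$ and $z\xi=d_2\xi$ with $d_l\in D_l$, then
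\[
yz\xi=d_2d_1\xi=d_1d_2\xi=zy\xi,
\]
so $yz=zy$. Therefore $\sum_{a,b}y_{ca}z_{eb}y_{c'a}^*z_{e'b}^*=\delta_{cc'}\delta_{ee'}$, which is the assertion.
\end{proof}

\subsection{Networks on a Heegaard surface}
A \textit{network} on a closed oriented surface $S$ is a finite embedded graph whose nodes carry tensors in $H_3^{\otimes n}$. Here $n$ is the valence, and the legs are read in cyclic order from a marked one. Its value $Z(\mc N)$ is obtained by contracting along all wires.

Let $\gamma$ be a system of disjoint simple closed curves which avoid the nodes and are transverse to the wires. We define $Z_l(\mc N;\gamma)$ by inserting, for each curve, the operator $p_l(n)$ on the $n$ wires which it crosses, taken in order along the curve. By Lemma \ref{V}(1) this does not depend on a starting point or a direction.

\begin{lemma}\label{slide}
If all nodes of $\mc N$ lie in $V_l$, then $Z_l(\mc N;\gamma)$ is unchanged by isotopies and handle slides of $\gamma$.
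\end{lemma}

\begin{proof}
Let $v\in V_l(s)$, and let $\phi:H_3^{\otimes m}\to H_3^{\otimes n}$ send $t$ to $t\otimes v$, followed by some number of contractions at the junction. By Lemma \ref{V}(1), both $\phi$ and its transpose preserve $V_l$. Hence
\begin{equation}\label{pass}
\phi\,p_l(m)=p_l(n)\,\phi.
\end{equation}
A generic isotopy is a sequence of moves which push a curve across a node or across a bend of a wire. The latter is a node carrying the identity, which lies in $V_l(2)$. So \eqref{pass} gives invariance under isotopy.

For a handle slide, we may first arrange by an isotopy that the arc joining the two curves meets no wire. If the curves cross $m$ and $s$ wires, the slide replaces $p_l(m)\otimes p_l(s)$ by $p_l(m+s)(1\otimes p_l(s))$. These operators are equal, by \eqref{pass} with no contractions.
\end{proof}

Now suppose that $\Sigma(F)\subset S^3$. For each corner $w$ of type $3$, its link is embedded in a small sphere around $w$. Choose a curve in this sphere by Lemma \ref{curve}, and order the triangles at $w$ along it. Let $G\subset\Sigma(F)$ be the union of the medians which join the corner of type $3$ of a triangle to the midpoint of the opposite side. The nodes of $G$ are the corners and the sides of type $3$.

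\begin{lemma}\label{heegaard}
There is a Heegaard splitting $S^3=B_1\cup_SB_2$ with $G\subset S$ which induces the chosen cyclic order at each corner $w$, and which has the following property for $l=1,2$. Draw $L_l$ on $S$ by replacing each node $w$ of $G$, inside a small disc, by the noncrossing blocks of $\pi_{3-l}$ at $w$. Then $B_l$ has a meridian system disjoint from $L_l$.
\end{lemma}

\begin{proof}
Thicken $\Sigma(F)$ to a regular neighbourhood $R$, made of a ball around each corner, a beam along each side and a plate for each triangle. Cut each ball of type $3$ along the cone over its chosen curve. Cut each beam of type $3$ along its middle cross-section, and each plate along its median. These cuts fit together into a properly embedded surface $S_0\subset R$ which is a ribbon neighbourhood of $G$. It divides $R$ into parts $R_1$ and $R_2$, where $R_l$ contains the corners of type $l$.

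For a corner $v$ of type $l$, its ball together with the incident beams of type $3-l$, half-beams of type $3$ and half-plates is a ball $R_v$. The part $R_l$ consists of the balls $R_v$ and one half-ball at each $w$. They are glued along disjoint discs, one for each side of type $3-l$. So $R_l$ is built from $0$- and $1$-handles.

Choose a handle decomposition of the closure of $S^3\setminus R$ relative to its intersection with $R_1$, with the handles in order of index. Add the collar and the handles of index $0$ and $1$ to $R_1$. Add the rest to $R_2$, to which they are attached as a collar and handles of index $1$ and $0$. The resulting manifolds $B_1,B_2$ are disjoint unions of handlebodies with common boundary $S\supset S_0$. A handlebody has connected boundary and $S^3$ is connected, so both are connected.

At each $w$, push the blocks of $\pi_{3-l}$ through the half-ball in $R_l$ onto its hemisphere. This homotopy moves each component of $L_l$ into one of the balls $R_v$. So every loop in $L_l$ is contractible in $B_l$, and Lemma \ref{miss} applies.
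\end{proof}

\begin{proposition}\label{finiterank}
If two kernels of finite rank have the same densities for all books, then $t(F,W)=t(F,W')$ whenever $\Sigma(F)$ embeds in $S^3$.
\end{proposition}

\begin{proof}
We may pass to the reduced kernels and choose a quantum isomorphism by Propositions \ref{moments} and \ref{construct}. Make $G\subset S$ into a network $\mc N$ as follows. At a side of type $3$ put a spider. At a corner $w$, concatenate the kernels of the triangles at $w$ in the chosen order, and contract their legs of types $1$ and $2$ with spiders according to $\pi_1$ and $\pi_2$. Both partitions are noncrossing at $w$, so the resulting tensor $t_w$ is invariant. We have $Z(\mc N)=t(F,W)$. The partners of the nodes form a network $\mc N'$ with $Z(\mc N')=t(F,W')$.

Expanding the spiders of type $l$ in a basis writes $t_w$ as a linear combination of noncrossing products of stars of type $3-l$. Thus $\mc N$ expands as a linear combination of networks on $L_l$ with nodes in $V_l$. For any such network $\mc M$ and any meridian system $\gamma$ of $B_l$, Lemmas \ref{slide} and \ref{heegaard} together with (T1) give
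\begin{equation}\label{remove}
Z_l(\mc M;\gamma)=Z(\mc M).
\end{equation}

Take meridian systems $(a_i)$ and $(b_i)$ as in (T2). We may assume that they avoid small discs around the nodes of $G$, are transverse to its wires, and cross each other away from $G$. Let $Z_{12}$ be the value of $\mc N$ with $p_1$ inserted along each $a_i$ and $p_2$ along each $b_i$.

We claim that $Z_{12}=Z(\mc N)$. By Lemma \ref{V}(2), the insertions along the $b_i$ can be expanded into bivalent nodes which lie in $V_1$. After expanding the $t_w$ as well, we can remove the insertions along the $a_i$ term by term, using \eqref{remove} for $l=1$. Summing the terms again gives $Z_{12}=Z_2(\mc N;(b_i))$. By \eqref{remove} for $l=2$, this equals $Z(\mc N)$. In the same way $Z'_{12}=Z(\mc N')$.

A thin neighbourhood of $a_i\cup b_i$ is a punctured torus whose boundary runs along $a_i$, $b_i$, $a_i^{-1}$, $b_i^{-1}$. With the two projections inserted, it contributes a tensor $\chi_{m,n}$ to the wires crossing its boundary. Replace each of these tori by a disc with one node carrying that tensor. This turns $S$ into a sphere. By Lemma \ref{V}(3), $Z_{12}$ is thus the value of a planar network of invariant tensors, and $Z'_{12}$ is the value of the network of their partners.

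A closed planar network is a composition of tensor products of its nodes, identities, cups and caps. It is therefore an intertwiner $\R\to\R$, and such an intertwiner equals its partner. Hence $Z_{12}=Z_{12}'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3d}]
It remains to remove the assumption of finite rank. Let $W,W'$ be quantum isomorphic, so that their book densities agree. Define $\rho_k$ as before, now as a positive compact operator on $L^2(X_k)$. It has a bounded integral kernel, so its eigenfunctions with nonzero eigenvalue are bounded.

Applying $\rho_k$ to the kernel on an edge $a$ amounts to replacing $a$ by three consecutive edges $a,a',a''$, and summing over a common label of $a',a''$. In $\pi_k$ the pair $\{a,a'\}$ is a block, and $a''$ takes the old place of $a$. In the other two partitions $\{a',a''\}$ is a block. This operation turns books into books. So the book densities still agree when polynomials in $\rho_1,\rho_2,\rho_3$, respectively $\rho_1',\rho_2',\rho_3'$, are applied to the kernels on the individual edges.

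For $\varepsilon>0$, let $W_r^\varepsilon$ be obtained by applying the spectral projection $1_{(\varepsilon,\infty)}(\rho_k)$ in each variable. This is a bounded function of finite rank. The function $1_{(\varepsilon,\infty)}$ is a uniform limit of polynomials on the union of the spectra of $\rho_k$ and $\rho_k'$. A density is $L^2$-continuous in the kernel on one edge when the others are bounded. Taking limits one edge at a time, we find that any finite family of the $W_r^\varepsilon$ has the same book densities as the corresponding family for $W'$.

By Proposition \ref{finiterank}, these families have the same density for every embeddable $F$, with a separate $\varepsilon$ on each edge. Since $W_r^\varepsilon\to W_r$ in $L^2$ as $\varepsilon\to0$, taking limits one edge at a time once more completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We give two applications of Theorem \ref{thm:3d}. The first says that for three parties a quantum isomorphism can always be traded for ordinary unitaries, although these need not be permutations.

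\begin{corollary}
Let $X_1,X_2,X_3$ be finite, and let $W,W'$ be quantum isomorphic reduced kernels on $X_1\times X_2\times X_3$. Then there are unitaries $v_k$ on the complex spaces $L^2(X_k)$ with $W_r'=(v_1\otimes v_2\otimes v_3)W_r$ for all $r$.
\end{corollary}

\begin{proof}
The orbits of a compact linear group are separated by its real polynomial invariants. By Schur--Weyl duality, the invariants of the product of the three unitary groups are spanned by contractions of $m$ of the tensors with $m$ complex conjugates along three permutations. For real tensors these are densities $t(F,W)$ in which each side of $\Sigma(F)$ lies in two triangles, one from each group of $m$. So $\Sigma(F)$ is a closed orientable surface, and embeds in $\R^3$.
\end{proof}

For a finite group $G$, let $W_G$ be the indicator function of $y_1y_2y_3=1$ on $G^3$ with the uniform measure. This kernel is reduced.

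\begin{corollary}
Let $G,H$ be finite groups of the same order. Then $W_G$ and $W_H$ are quantum isomorphic if and only if
\[
|\Hom(\pi_1K,G)|=|\Hom(\pi_1K,H)|
\]
for every compact connected polyhedron $K\subset\R^3$. In particular this is the case if both groups are abelian.
\end{corollary}

\begin{proof}
A labelling of the sides of $\Sigma(F)$ which satisfies all triangle relations is a homomorphism from its edge-path groupoid to $G$. Hence $t(F,W_G)$ is a power of $|G|$, with exponent depending only on $F$, times the product of $|\Hom(\pi_1\Sigma_j,G)|$ over the components $\Sigma_j$ of $\Sigma(F)$. This proves sufficiency.

Given $K$, take the barycentric subdivision of its $2$-skeleton, with vertices typed by dimension. Its triangles define a hypergraph $F$. The complex $\Sigma(F)$ is obtained from their union by pulling apart the vertices with disconnected link, which can be done in $\R^3$ as in Lemma \ref{books}. The group $\pi_1K$ is the free product of the $\pi_1\Sigma_j$ and a free group, which proves necessity. Finally, $H_1(K;\Z)$ is torsion free by Alexander duality.
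\end{proof}

\begin{example}
For $\Z_2^2$ and $\Z_4$ the quantum isomorphism is Mermin's version of the GHZ experiment \cite{mer}. Write the points of each $X_k$ as $(q,s)\in\{0,1\}\times\{\pm1\}$. Both tables vanish unless $q=q_1+q_2+q_3$ is even, and they are then $(1+s_1s_2s_3)/2$ and $(1+i^{q}s_1s_2s_3)/2$. Let party $k$ keep $q_k$ and multiply $s_k$ by the Pauli matrix $\sigma_x$ or $\sigma_y$ on the $k$-th qubit, according as $q_k=0$ or $1$. On $\xi=(|000\rangle+|111\rangle)/\sqrt2$ the product of the three matrices acts by $i^q$ for even $q$, so \eqref{qiso} holds. The two tables are distinguished by any $F$ for which $\Sigma(F)$ is a projective plane. Since the projective plane lies in $\R P^3$, one cannot replace $\R^3$ in Theorem \ref{thm:3d} by an arbitrary orientable $3$-manifold.
\end{example}

We do not know whether Theorem \ref{thm:3d} holds for $d\geq4$. Trisections of $S^4$ are the natural substitute for Heegaard splittings when $d=4$. However, the commutation argument in Lemma \ref{V}(3) needs two disjoint sets of parties, and the sets which arise from a trisection overlap.

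Theorem \ref{thm:npc} has been proved only for traces, and it would be interesting to find the right form of \eqref{npc} for general states. One may also ask which nonpositively curved cubes give arrays that are limits in distribution of free samples of kernels. In the classical theory every ergodic separately exchangeable array is such a limit of ordinary samples, and this underlies its connection with graph limits.

\end{document}
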